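# In the Worst Case, $n^{1-\epsilon}$ Batches of Friend Requests Are No Better Than One

Claude

*Autonomous unpublished manuscript*

***Abstract*—A socialbot saves time by sending friend requests in batches, but it must choose each batch before seeing the replies to it. We ask how many batches it needs to approach the best sequential attack. Suppose that the network is known, that each intermediary accepts independently with probability $q$, and that requests cannot be retried. Put $k=\lfloor 1/q\rfloor$ and $\rho(q)=1-kq(1-q)^k$. For all $q,\epsilon\in(0,1)$ we construct networks with $n$ users, and degree bounded in terms of $q$ and $\epsilon$, on which a sequential attack reaches a $1-\epsilon$ fraction of the targets. With the same budget, every attack that uses at most $n^{1-\epsilon}$ batches reaches at most a $\rho(q)+\epsilon$ fraction in expectation, even with unlimited computation. One batch always secures $\rho(q)-o(1)$ of the sequential optimum as the budget grows. For large budgets, the worst-case ratio is therefore the same for one batch as for $n^{1-\epsilon}$ batches. It equals $3/4$ at $q=1/2$ and tends to $1-1/e$ as $q\to0$. When $1/q$ is an integer, the impossibility result also holds in a model with hidden, internally correlated friend lists, where retries are irrelevant.**

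***Index Terms*—Adaptivity Gaps; Stochastic Maximum Coverage; Round Complexity; Reconnaissance Attacks; Depth-Robust Graphs.**

## I. Introduction

In a reconnaissance attack, a bot befriends users of a social network to gain access to information about a set of targets. Replies are slow, so the duration of the attack is governed by the number of times the bot stops to wait for them. Li, Smith and Thai [1] formalized batched attacks as the Max-Crawling problem and asked how often an attacker should stop and observe. They stated that batching keeps at least $1-e^{-(1-1/e)^2}\approx0.33$ of the sequential optimum, and their experiments showed a much smaller loss.

One might hope that a moderate number of batches is always nearly as good as a sequential attack. This would be plausible at least on sparse networks with independent users, where each reply directly affects only a few targets. Logarithmically or polylogarithmically many rounds do match the greedy guarantees in several related problems [6]–[8].

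We show that the hope fails in a strong sense. With $n$ users, $n$ batches can simulate any attack. With $n^{1-\epsilon}$ batches, the worst-case guarantee is that of an attacker who never looks at a reply.

The difficulty is to obtain such a bound in terms of the size of the network. A construction that provides a separate user for each history has size exponential in the length of the attack, and so yields only a logarithmic bound in $n$. In a network of bounded degree, each user can encode only a constant amount of history. The attacker can then try to cut the long chains of dependence by guessing a few replies, or by accepting a little local damage.

Our contributions are the following.

- For every acceptance probability $q\in(0,1)$ and every $\epsilon\in(0,1)$, we build known networks of bounded degree on which a sequential attack reaches $1-\epsilon$ of the targets and $n^{1-\epsilon}$ batches reach at most $\rho(q)+\epsilon$ (Theorem 2). Replies are independent, there are no retries, and the degree bound depends on $q$ and $\epsilon$.
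- In this model, the constant $\rho(q)$ is exact for large budgets, because one batch attains it (Theorem 1 and Corollary 1).
- The bound extends to larger budgets. No constant factor of extra requests, fixed independently of $\epsilon$, makes up for the missing batches (Corollary 2).
- For integer $1/q$, Theorem 2 also holds when all intermediaries accept and each has one of $1/q$ equally likely friend lists. Retrying cannot help in that model.

**Related Work.** Our instances are stochastic maximum coverage problems with independent items, so they are adaptive submodular [4]. For such problems, one batch achieves $1-1/e$ of the sequential optimum, and this is tight for one batch [2], [3]. Chen and Krause [5] compared batch greedy with other batch policies.

The closest result is due to Esfandiari, Karbasi and Mirrokni [6]. They obtain $1-1/e-\epsilon$ of the sequential optimum in $O(\log n\log K)$ rounds for budget $K$. They also prove a logarithmic lower bound for constant-factor approximation when items may be correlated. Taking $q$ small in Theorem 2 shows that their factor cannot be improved with $n^{1-\epsilon}$ rounds and unlimited computation, even for independent items. We know of no earlier bound for this problem that is polynomial in the size of the instance.

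Limited adaptivity has also been studied for stochastic submodular cover [7], [8] and stochastic knapsack [9]. The polynomial lower bound of [10] concerns rounds of oracle queries to an unknown function. Here the attacker knows the instance.

We borrow several ideas. Multiscale graphs that resist depth reduction go back to [11]–[13], and proofs of sequential work use them to check claims about earlier values [14]. Multiscale sampling is standard in the testing of monotone subsequences [15], [16]. Our targets form an ordered variant of Feige's partition systems [17], and our layers resemble those of multilayered PCPs [18]. Local verification of games against chance appears in [19]. Simulation with fictitious replies is a standard tool for adaptivity gaps [20].

**Organization.** Section II gives the models and the one-batch guarantee. Section III constructs the networks, Section IV analyzes them, and Section V concludes.

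## II. Problem Setting and the One-Batch Guarantee

### A. Network Models

A network has $n$ users, including a set of *targets* and a set of *intermediaries*. Only intermediaries accept requests. A target is *reached* if it is on the friend list of an intermediary who has accepted. The *value* of a strategy is the expected fraction of targets reached. Up to scaling, this is Max-Crawling with unit costs, $B_f=B_{fof}=1$ on targets, and all other benefits zero. We use two models.

**Known network with parameter $q$.** All friend lists are public. Each intermediary can be asked once and accepts independently with probability $q$.

**Hidden lists with parameter $q=1/B$.** Every intermediary accepts. Its friend list is chosen uniformly from $B$ public candidates, independently of other users, and is revealed on acceptance. Links within one list may thus be correlated. A repeated request achieves nothing. Degrees are measured in the union of all candidate lists.

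### B. Attacker Model

An *$r$-batch strategy* sends at most $r$ batches in every execution. The contents and size of a batch may depend on private randomness and on all replies to earlier batches. Computation is unrestricted. Let $OPT_r(K)$ be the best value of an $r$-batch strategy that sends at most $K$ requests. The sequential optimum is $OPT(K)=OPT_K(K)$.

### C. Preliminaries

Write $[a]=\{1,\dots,a\}$. For fixed $q\in(0,1)$, let $G$ be the piecewise linear function on $[0,\infty)$ with breakpoints $G(iq)=1-(1-q)^i$ for $i=0,1,\dots$. Explicitly,

$$1-G(iq+y)=(1-q)^i(1-y)\qquad(0\le y\le q).$$

The function $G$ is increasing and concave. It satisfies $G(x)=x$ on $[0,q]$, $G(x)\ge1-e^{-x}$, and $G(1)=\rho(q)$. We also need

$$(1-G(x))(1-G(x'))\ge 1-G(x+x').\tag{1}$$

To see this, round $x/q$ and $x'/q$ independently to adjacent integers $A$ and $A'$, preserving their means. The left side equals $\mathbb E(1-q)^{A+A'}=\mathbb E[1-G(qA+qA')]$, and Jensen's inequality gives (1).

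### D. One Batch

The easy direction provides the benchmark for our lower bound.

**Theorem 1.** *On every known network with parameter $q$,*

$$OPT_1(K)\ge\frac{\rho(q)}{1+2/\sqrt{qK}}\;OPT(K).$$

*Proof.* Let $\pi$ be a deterministic optimal sequential strategy, and let $k=\lfloor1/q\rfloor$. Give each intermediary $u$ an independent uniform number $\omega_u\in[0,1)$. Simulate $\pi$ a total of $k+1$ times. In run $i\le k$, let $u$ accept when $\omega_u\in[(i-1)q,iq)$. In run $k+1$, let $u$ accept when $\omega_u\ge1-q$. Each run has the correct distribution.

For $i\le k$, let $A_i$ be the set of users who are asked and accept in run $i$. Let $A_{k+1}$ be the set of users who are asked in run $k+1$ and have $\omega_u\ge kq$. These sets are disjoint. Let $S$ be their union, and let $F(S)$ be the value of sending $S$ as a real batch.

Fix a target that $\pi$ reaches with probability $z$. Let $I_i$ indicate that $A_i$ contains a user linked to it. Then $\mathbb EI_i=z$ for $i\le k$. Given the replies in run $k+1$, each accepting user lies in $A_{k+1}$ with probability $(1-kq)/q$. Hence $\mathbb EI_{k+1}\ge z(1-kq)/q$.

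Put $I=I_1+\dots+I_k$. The batch $S$ reaches the target with probability at least

$$1-(1-q)^{I+I_{k+1}}\ge\frac Ik\big(1-(1-q)^k\big)+q(1-q)^kI_{k+1}.$$

The right side has expectation at least $\rho(q)z$. Therefore $\mathbb EF(S)\ge\rho(q)OPT(K)$.

Each $|A_i|$ is stochastically dominated by a binomial variable with $K$ trials and success probability at most $q$. These $k+1$ probabilities sum to one, so

$$\mathbb E(|S|-K)^+\le(k+1)\sqrt{qK}\le2\sqrt{K/q}.$$

If $|S|>K$, a random $K$-subset of $S$ keeps at least a $K/|S|$ fraction of $F(S)$. Thus $F(S)\le(1+(|S|-K)^+/K)\,OPT_1(K)$ in all cases. Taking expectations completes the proof. □

## III. Networks That Resist Batching

### A. Construction Overview

The network has a constant number of layers, each with $N$ ordered *cells*. Replies give each cell a random *name*. Choosing which users of a cell to ask commits the attacker to claims about the names of some earlier cells. A sequential attacker can make every claim true.

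The next layer checks these claims on constant-size groups of cells, called *views*. A batch attacker can honor the claims among several cells of a view only by working on those cells in increasing order of time. We choose the views so that this is possible for only a small part of a typical view. Elsewhere the attacker does no better than guessing. Finally, the friend lists convert false claims into overlapping coverage.

Checking pairs of cells would not suffice. By Valiant's lemma [13], deleting an $O(\epsilon)$ fraction of the edges of an acyclic graph on $N$ vertices reduces its depth to $N^{1-\epsilon}$. Our views examine many scales at once, which makes the loss independent of $\epsilon$.

### B. A Sparse Family of Views

A *view* is an $m$-tuple $W$ of elements of $[N]$, possibly with repetitions. Given $\varphi:[N]\to[r]$, call a set of positions of $W$ *increasing* if any two of its entries $s<t$ satisfy $\varphi(s)<\varphi(t)$. Let $\mathrm{inc}(\varphi,W)$ be the size of the largest increasing set, divided by $m$.

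**Lemma 1.** *For all $\gamma,\beta\in(0,1)$ there are integers $M,m,D$ with the following property. For all large $L$ and $N=M^L$, there is a list of $DN$ views such that:*

1. *every element of $[N]$ occupies exactly $Dm$ positions;*
2. *for every $r\le N^{1-\gamma}$ and every $\varphi:[N]\to[r]$, the average of $\mathrm{inc}(\varphi,W)$ over the list is at most $\beta$.*

*Proof.* Choose an integer $g$ with $e^{-\gamma g/2}\le\beta/8$. Choose $\eta\in(0,1)$ so that $\theta=\ln(1/\eta)$ satisfies $9g/\theta\le\beta/8$. Choose $M$ with $M^{\gamma/4}\ge2/\eta$, and put $m=M^g$.

*Step 1: a random view.* Identify $[N]$, from left to right, with the leaves of the complete $M$-ary tree of depth $L$. Pick a uniformly random set $J$ of $g$ depths from $\{0,\dots,L-1\}$, and keep the root. A kept node whose depth is in $J$ keeps all its children. Any other kept internal node keeps one uniformly random child, independently. Let $W$ list the $m$ kept leaves. Given $J$, each leaf is kept with probability $m/N$.

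Fix $\varphi$. Steps 2 and 3 show that

$$\mathbb E\,\mathrm{inc}(\varphi,W)\le\beta/2.\tag{2}$$

For an internal node $v$, let $F_v(z)$ be the fraction of leaves below $v$ whose $\varphi$-value is at most $z$. Define the cut values $z_a=\min\{z:F_v(z)\ge a/M\}$ for $a\in[M]$. Partition the values up to $z_M$ into at most $2M$ *rows*: the cut values, as *cut rows*, and the maximal intervals of other values. Each row that is not a cut row holds at most a $1/M$ fraction of the leaves below $v$.

A *box* consists of the leaves below one child of $v$ whose values lie in one row. It is *heavy* if it holds more than an $\eta$ fraction of the leaves below $v$ in that row, and *light* otherwise. Each row has fewer than $1/\eta$ heavy boxes. A leaf is *light at depth $\ell$* if it lies in a light box of its ancestor at depth $\ell$.

*Step 2: light leaves contribute little.* The boxes of $v$ form a grid with $M$ columns and at most $2M$ rows. A *staircase* is a set of boxes that is a chain in the coordinatewise order and has at most one box in each cut row. The leaves of an increasing set that lie below $v$ are contained in a staircase.

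A staircase is a subset of a monotone lattice path with fewer than $3M$ boxes. There are therefore at most $2^{3M}2^{3M}=64^M$ staircases. The light boxes of any one staircase hold at most a fraction $\eta+3M\cdot\eta/M=4\eta$ of the leaves below $v$. The first term accounts for the cut rows and the second for the other rows.

Condition on $J$ and on the event that a node $v$ with depth in $J$ is kept. For a staircase $\Gamma$, let $X_i(\Gamma)$ be the fraction of kept leaves below the $i$th child that lie in light boxes of $\Gamma$. These $M$ variables are independent and lie in $[0,1]$. Their means sum to at most $4\eta M$. Hence

$$\mathbb E\exp\Big(\theta\sum_iX_i(\Gamma)\Big)\le\exp\big((e^\theta-1)4\eta M\big)\le e^{4M}.$$

Summing over staircases and applying Jensen's inequality gives

$$\mathbb E\max_\Gamma\frac1M\sum_iX_i(\Gamma)\le\frac{\ln64+4}{\theta}\le\frac9\theta.$$

The kept nodes at any one depth split $W$ into equal parts. Summing over the $g$ depths, we find that leaves light at some depth in $J$ contribute at most $9g/\theta\le\beta/8$ to $\mathbb E\,\mathrm{inc}(\varphi,W)$.

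*Step 3: almost every leaf is often light.* Consider a leaf that is light at fewer than $\gamma L/2$ depths. To specify it, give its value and its set of light depths, and then its path from the root. There are $M$ choices of child at a light depth. At any other depth there are fewer than $1/\eta$ choices, since the current node and the value determine the row. The number of such leaves is thus at most

$$r\,2^LM^{\gamma L/2}\eta^{-L}\le N^{1-\gamma/4}.$$

For any other leaf, $J$ misses all its light depths with probability at most $e^{-\gamma g/2}$. So the expected fraction of $W$ that is light at no depth in $J$ is at most $N^{-\gamma/4}+\beta/8$. This is at most $3\beta/8$ for large $L$, which proves (2).

*Step 4: sparsification.* Draw $DN$ independent views. Form the simple graph on $[N]$ that joins elements of a common view. Given $\varphi$, orient an edge $s<t$ from $s$ to $t$ if $\varphi(s)<\varphi(t)$, and from $t$ to $s$ otherwise. This orientation determines $\mathrm{inc}(\varphi,W)$ for every sampled view. It is acyclic, since it follows the lexicographic order of the pairs $(\varphi(s),-s)$.

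An acyclic orientation is determined by its out-degrees. Indeed, two orientations with the same out-degrees differ on a subgraph with equal in- and out-degrees, and such a subgraph contains a directed cycle unless it is empty. The average degree is at most $Dm^2$. By the AM–GM inequality, at most $(1+Dm^2)^N$ orientations arise.

We use the standard consequence of symmetrization and Massart's lemma [21, Lemmas 26.2 and 26.8]. Suppose that a finite class of $[0,1]$-valued functions induces at most $\Pi$ value vectors on any $\nu$ points. Then, on $\nu$ i.i.d. points, the expected maximum excess of an empirical mean over its true mean is at most $2\sqrt{2\ln\Pi/\nu}$. Here this bound is

$$2\sqrt{2\ln(1+Dm^2)/D},$$

which is at most $\beta/4$ for a large constant $D$.

*Step 5: regularization.* The number of occurrences of each element is binomial with mean $Dm$. Overwrite surplus occurrences with deficient elements until every element occurs $Dm$ times. The expected number of changes is at most $N\sqrt{Dm}$. Each change raises $\mathrm{inc}$ of one view by at most $1/m$, for every $\varphi$. The expected increase in the maximum average is therefore at most $1/\sqrt{Dm}\le\beta/4$, for large $D$.

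The maximum over $\varphi$ of the final average has expectation at most $\beta$, so some outcome satisfies both requirements. □

### C. The Network

Fix $q,\epsilon\in(0,1)$, and choose constants in the following order.

1. Let $\delta\le\epsilon q/8$ be the reciprocal of an integer.
2. Choose an integer $h\ge1/\delta$ with $(2h/\delta)e^{-2\delta^2h}\le\delta$.
3. Put $\sigma=\delta^2/h$, $H=2h/(q\delta^2)$ and $\Lambda=\lceil3H/\sigma\rceil$.
4. Take $M,m,D$ from Lemma 1 with $\gamma=\epsilon/2$ and $\beta=\sigma/(3\Lambda)$. Put $\Delta=Dm^2$.
5. Choose a multiple $C$ of $1/\delta$ with $H\Lambda\Delta e^{-2\delta^2C}\le\sigma/3$.
6. For a known network, choose $B$ with $(1-q)^B\le\delta/h$. For hidden lists, $B=1/q$.

Only $N=M^L$ grows. The budget is $K=\lfloor(1+\delta)hNC/q\rfloor$ for a known network and $K=hNC$ for hidden lists.

Label the views of Lemma 1 as $W(t,d)$, with $t\in[N]$ and $d\in[D]$. Two distinct elements of $[N]$ are *adjacent* if they occur in a common view. Each element is adjacent to at most $\Delta$ others.

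**Cells and certificates.** A *cell* is a pair $(j,t)\in[h]\times[N]$, and $j$ is its *layer*. It has $C$ *slots* $(j,t,i)$, with $i\in[C]$. A *name* is a vector in $[B]^C$. We define three further objects by induction on $j$.

- A *context* $c$ of $(j,t)$ specifies a claimed name $c[s]$ for each $s<t$ adjacent to $t$. If $j\ge2$, it also specifies, for each $d\in[D]$, a certificate for $W(t,d)$ in layer $j-1$.
- A *record* of $(j,t)$ is a pair $(c,a)$ of a context and a name.
- A *certificate* for a view $W$ in layer $j$ assigns a record $(c_s,a_s)$ of $(j,s)$ to each element $s$ occurring in $W$. It must satisfy $c_t[s]=a_s$ whenever $s<t$ both occur in $W$.

A *token* is a tuple $(j,t,c,i,b)$, where $c$ is a context of $(j,t)$, $i\in[C]$ and $b\in[B]$. It belongs to the slot $(j,t,i)$. The record $(c,a)$ *lists* the $C$ tokens $(j,t,c,i,a_i)$.

By induction on $j$, the number of contexts of a cell is bounded independently of $N$. So each slot has at most some constant number $Q$ of tokens. Give the tokens of each slot distinct numbers in $[Q]$.

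**Routes.** A *route* is a sequence of choices. First choose $t_h\in[N]$ and $i_h\in[C]$. Then, for $j=h,\dots,2$, choose $d_j\in[D]$, $p_j\in[m]$ and $i_{j-1}\in[C]$, and let $t_{j-1}$ be the entry at position $p_j$ of $W(t_j,d_j)$. The route visits the slots $(j,t_j,i_j)$. By Lemma 1(1), a uniformly random route visits a uniformly random slot in each layer. Each view $W(t_j,d_j)$ is also uniform over the list.

The tokens in the slots of a route form a forest, with roots in layer 1. To find the *parent* of a token in layer $j\ge2$, take the certificate for $W(t_j,d_j)$ in its context. That certificate assigns a record to $t_{j-1}$. The parent is the token that this record lists in slot $i_{j-1}$.

**Targets.** A target is a pair $(R,\xi)$, where $R$ is a route and $\xi\in\prod_{j=1}^h[h-j+1]^Q$. Token number $a$ in the layer-$j$ slot of $R$ is *marked* if $\xi(j,a)=1$. For uniform $\xi$, marks are independent, and a token in layer $j$ is marked with probability $1/(h-j+1)$. A token *covers* $(R,\xi)$ if it is in the forest of $R$, it is marked, and none of its proper ancestors is marked.

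**Intermediaries.** In the known network, there is one intermediary for each token. Its friends are the targets that the token covers. The token is *obtained* when this user accepts.

With hidden lists, there is one intermediary for each $(j,t,c,i)$. Its $b$th candidate list consists of the targets covered by $(j,t,c,i,b)$, together with a private non-target friend that identifies $b$. A request *obtains* the token whose list is revealed.

Each slot lies on $(CDm)^{h-1}$ routes, and each route has $(h!)^Q$ targets. Each target is covered by at most $hQ$ tokens. In both models the degrees are therefore bounded, $n=\Theta(N)$, and $K=\Theta(n)$.

### D. The Sequential Strategy

**Algorithm 1.** For $j=1,\dots,h$, and for $t=1,\dots,N$:

1. Form the context $c$ of $(j,t)$ from the names and records already stored.
2. For each $i\in[C]$, determine $a_i$ as follows.
   - In a known network, ask the users $(j,t,c,i,b)$ for $b=1,2,\dots$ until one accepts, and set $a_i=b$. If all $B$ refuse, set $a_i=1$ and say that the slot *fails*.
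   - With hidden lists, ask $(j,t,c,i)$ and let $a_i$ be the index revealed.
3. Store the record $(c,a)$.

Stop early if the budget is exhausted.

Every claim equals the corresponding stored name. The stored records therefore form valid certificates, and step 1 is well defined.

## IV. Theoretical Performance Analysis

### A. Analysis of the Sequential Strategy

**Lemma 2.** *For large $N$, Algorithm 1 has value at least $1-2\delta$.*

*Proof.* First ignore the budget. On any route, the tokens listed by the stored records form a path from layer 1 to layer $h$. The last of them is always marked. For each $\xi$, the first marked token on the path covers $(R,\xi)$. Thus all targets of the route are reached unless one of its slots fails, which has probability at most $h(1-q)^B\le\delta$ in a known network.

With hidden lists, no slot fails and exactly $K$ requests are sent. In a known network, the number of requests is a sum of $hNC$ independent variables, each at most $B$ and with mean at most $1/q$. By Chebyshev's inequality, it exceeds $K$ with probability at most $\delta$ for large $N$. □

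### B. Analysis of Batch Strategies

Fix an $r$-batch strategy with $r\le N^{1-\epsilon/2}$ that sends at most $\lambda K$ requests in expectation, where $\lambda\le1/\delta$. A request yields a token with probability at most $q$ in a known network, and yields at most one token with hidden lists. In both models,

$$\mathbb E[\text{number of tokens obtained}]\le(1+\delta)\lambda hNC.\tag{3}$$

Consider a completed execution. A certificate for $W$ lists a token for each of the $mC$ pairs of a position and a slot. Its *score* is the fraction of these pairs whose token was obtained. Call $W$ *good in layer $j$* if every certificate for $W$ in that layer has score at most $q+3\delta$. This includes certificates chosen with full knowledge of the execution.

**Lemma 3.** *In each layer, the expected fraction of views that are not good is at most $\delta/h$.*

*Proof.* For the analysis, reveal the replies within each batch one at a time, in decreasing order of the cell index $t$. The batch is already fixed, so this does not change the execution. At every moment, the states of unrevealed users are independent of the history and have their original distribution.

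An *attempt* is a cell together with one of its contexts. It is *opened* when the $(\delta C)$th reply from its users is revealed. The expected number of opened attempts is at most $\lambda K/(\delta C)\le HN$.

Call a cell *overloaded* if more than $\Lambda$ of its attempts are opened. The expected number of overloaded cells is at most $HN/\Lambda\le\sigma N/3$.

Call a cell $(j,s)$ *lucky* if the following happens at the moment when one of its attempts, with context $c$, is opened:

- some cell $(j,t)$, with $t>s$ adjacent to $s$, has an already opened attempt with context $c'$, and this attempt is among the first $\Lambda$ opened in $(j,t)$; and
- more than $(q+\delta)C$ of the tokens listed by the record $(c,c'[s])$ are obtained after this moment.

At that moment there are at most $\Lambda\Delta$ candidates for the record, all determined by the history. Each candidate lists tokens of $C$ distinct users. Each of these users that is still unrevealed would yield the listed token independently with probability $q$. By Hoeffding's inequality, a given candidate satisfies the second condition with probability at most $e^{-2\delta^2C}$. Summing over openings, the expected number of lucky cells is at most

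$$HN\Lambda\Delta e^{-2\delta^2C}\le\sigma N/3.$$

Fix a layer $j$. For $\iota\in[\Lambda]$, let $\varphi_\iota(s)$ be the batch in which the $\iota$th opening in cell $(j,s)$ occurs. Put $\varphi_\iota(s)=1$ if there is no such opening.

Take any certificate $(c_s,a_s)_{s\in W}$. Call $s$ *solid* if $(j,s)$ is neither overloaded nor lucky, and more than $(q+2\delta)C$ of the tokens listed by its record were obtained. For solid $s$, the attempt with context $c_s$ was opened, say in batch $\tau(s)$.

We claim that solid elements $s<t$ satisfy $\tau(s)<\tau(t)$. Otherwise, by the order of revelation, the attempt of $t$ was opened before that of $s$. It is among the first $\Lambda$ in its cell, because that cell is not overloaded. The certificate satisfies $c_t[s]=a_s$. At most $\delta C$ of the tokens listed by $(c_s,a_s)$ had been obtained when the attempt of $s$ was opened, so more than $(q+\delta)C$ were obtained afterward. This makes $(j,s)$ lucky, a contradiction.

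Group the solid positions by the rank $\iota$ of their attempt among the openings in its cell. By the claim, group $\iota$ is increasing for $\varphi_\iota$. The score is therefore at most $q+2\delta+E(W)$, where

$$E(W)=\big(\text{fraction of positions whose cell is overloaded or lucky}\big)+\sum_{\iota=1}^{\Lambda}\mathrm{inc}(\varphi_\iota,W).$$

The quantity $E(W)$ does not depend on the certificate. Lemma 1 holds for all functions simultaneously, so it applies to the random functions $\varphi_\iota$. The expected average of $E(W)$ is thus at most $2\sigma/3+\Lambda\beta=\sigma$. By Markov's inequality, the expected fraction of views with $E(W)>\delta$ is at most $\sigma/\delta=\delta/h$. □

The next lemma is deterministic. It converts a bound on the number of obtained ancestors into a bound on coverage.

**Lemma 4.** *Let $S$ be a set of tokens in the forest of a route $R$, and let $\ell\ge0$. Suppose that every $x\in S$ in layer $j$ has at most $q(j+\ell)$ members of $S$ among its ancestors, counting $x$ itself. Then $S$ covers at most a fraction $G(|S|/h)+\ell/h$ of the targets of $R$.*

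*Proof.* Add a common root in layer 0. For a node $v$ in layer $j$, let $a(v)$ count the members of $S$ on the path from the root to $v$, inclusive. Let $s(v)$ count the proper descendants of $v$ in $S$. The hypothesis gives $a(v)\le q(j+\ell)$ for every node, so

$$y(v):=h+\ell-a(v)/q\ \ge\ h-j.$$

For uniform $\xi$, let $P(v)$ be the probability that some proper descendant $x\in S$ of $v$ is marked while no token strictly between $v$ and $x$ is marked.

Define $\Phi(y,s)=yG(s/y)$ for $y>0$, and $\Phi(0,0)=0$. Concavity of $G$ makes $\Phi$ superadditive, and $\Phi(1/q,1)=1$. We prove by downward induction on $j$ that

$$(h-j)P(v)\le\Phi(y(v),s(v)).\tag{4}$$

For $j=h$, both sides vanish. For $j<h$, write $z=h-j$ and $y=y(v)$. For each child $w$ of $v$, put

$$\mu_w=\mathbf 1[w\in S]+(z-1)P(w),\qquad s_w=\mathbf 1[w\in S]+s(w).$$

The child $w$ is marked with probability $1/z$. So the event defining $P(v)$ occurs within the subtree of $w$ with probability $\mu_w/z$, independently for different children.

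We have $\mu_w\le\Phi(y,s_w)$. If $w\notin S$, then $y(w)=y$ and this is the induction hypothesis. If $w\in S$, then $y=y(w)+1/q$, and superadditivity gives

$$\mu_w\le\Phi(1/q,1)+\Phi(y(w),s(w))\le\Phi(y,s_w).$$

Retain each of a family of independent events independently with probability $z/y\le1$. The probability of their union falls by at most the factor $z/y$. This gives the first inequality in

$$
\begin{aligned}
zP(v)=z\Big(1-\prod_w\big(1-\tfrac{\mu_w}z\big)\Big)
&\le y\Big(1-\prod_w\big(1-\tfrac{\mu_w}y\big)\Big)\\
&\le y\Big(1-\prod_w\big(1-G(s_w/y)\big)\Big)\le\Phi(y,s(v)).
\end{aligned}
$$

The last inequality is (1). This proves (4). At the root, (4) bounds the covered fraction by

$$(1+\ell/h)\,G\big(|S|/(h+\ell)\big)\le G(|S|/h)+\ell/h.\qquad\square$$

**Theorem 2.** *Fix $q,\epsilon\in(0,1)$. There are known networks with parameter $q$, with arbitrarily many users $n$, maximum degree bounded in terms of $q$ and $\epsilon$, and a budget $K=\Theta_{q,\epsilon}(n)$, such that:*

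1. *$OPT(K)\ge1-\epsilon$;*
2. *for every $\lambda\ge0$, every strategy that uses at most $n^{1-\epsilon}$ batches and sends at most $\lambda K$ requests in expectation has value at most $G(\lambda)+\epsilon$.*

*In particular, the bound at budget $K$ is $\rho(q)+\epsilon$. If $1/q$ is an integer, the same statement holds in the hidden-list model.*

*Proof.* Use the networks of Section III. Part 1 is Lemma 2.

For part 2, we may assume $\lambda\le1/\delta$, since otherwise $G(\lambda)\ge1-e^{-\lambda}\ge1-\epsilon$. As $n=\Theta(N)$, we have $n^{1-\epsilon}\le N^{1-\epsilon/2}$ for large $N$. Thus Lemma 3 applies.

Choose a uniformly random route $R$ independently of the execution, and let $S_R$ be the set of obtained tokens in its forest. Each slot is visited with probability $1/(NC)$. By (3),

$$\mathbb E|S_R|\le(1+\delta)\lambda h\le2h/\delta.\tag{5}$$

Call $R$ *good* if $W(t_j,d_j)$ is good in layer $j-1$ for every $j\ge2$. By Lemma 3, the route fails to be good with probability at most $\delta$.

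Call $x\in S_R$ in layer $j$ *dense* if more than $qj+5\delta h$ of its ancestors, counting itself, were obtained. We bound the probability that the route is good and contains a dense token.

Fix $j$. Condition on the execution and on the choices of the route up to its slot in layer $j$. Fix an obtained token $x$ in that slot, and reveal the remaining choices one layer at a time. For $l=j,\dots,2$, let $Y_l$ indicate that $W(t_l,d_l)$ is good in layer $l-1$ and that the ancestor of $x$ in layer $l-1$ was obtained.

Once $d_l$ is revealed, the ancestor of $x$ in layer $l$ specifies a certificate for $W(t_l,d_l)$. The next ancestor is the token that this certificate lists at the uniformly random pair $(p_l,i_{l-1})$. Hence $Y_l=1$ has conditional probability at most $q+3\delta$, whatever the earlier choices were. The sum of the $Y_l$ is therefore dominated by a binomial variable, and Hoeffding's inequality gives

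$$\Pr\Big[\sum_lY_l>(q+3\delta)(j-1)+\delta h\Big]\le e^{-2\delta^2h}.$$

If the route is good and this event does not occur, then $x$ has at most $1+qj+4\delta h\le qj+5\delta h$ obtained ancestors, counting itself. Now sum over $x$ and $j$. By (5) and the choice of $h$, the probability that the route is good and contains a dense token is at most $(2h/\delta)e^{-2\delta^2h}\le\delta$.

With probability at least $1-2\delta$, Lemma 4 therefore applies to $S_R$ with $\ell=5\delta h/q$. All routes have equally many targets, so the value of the strategy is at most

$$\mathbb E\,G(|S_R|/h)+\frac{5\delta}q+2\delta.$$

By (5) and concavity, $\mathbb E\,G(|S_R|/h)\le G((1+\delta)\lambda)\le G(\lambda)+\delta$. The value is thus at most $G(\lambda)+8\delta/q\le G(\lambda)+\epsilon$. □

### C. Consequences and Generalization

**The exact worst case.** Theorems 1 and 2 match.

**Corollary 1.** *Fix $q,\gamma\in(0,1)$. Consider the infimum of $OPT_r(K)/OPT(K)$ over known networks with parameter $q$ and budgets $K\ge K_0$ with $OPT(K)>0$. As $K_0\to\infty$, this infimum tends to $\rho(q)$, both for $r=1$ and for $r=\lfloor n^{1-\gamma}\rfloor$.*

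*Proof.* Theorem 1 gives the lower bound. For each $\epsilon\le\gamma$, Theorem 2 gives instances with arbitrarily large budgets and ratio at most $(\rho(q)+\epsilon)/(1-\epsilon)$. Let $\epsilon\to0$. □

**Larger budgets.** The resistance score used in [1] counts the requests needed to reach a given benefit. Batching can inflate this number by an arbitrarily large factor.

**Corollary 2.** *Let $\epsilon<1/2$. On the networks of Theorem 2, a strategy with at most $n^{1-\epsilon}$ batches and value at least $1-\epsilon$ sends, in expectation, at least*

$$\frac{q\ln(1/(2\epsilon))}{\ln(1/(1-q))}\,K$$

*requests. A sequential strategy needs at most $K$.*

*Proof.* If the strategy sends $\lambda K$ requests in expectation, Theorem 2 gives $1-G(\lambda)\le2\epsilon$. Convexity of the exponential gives $1-G(\lambda)\ge(1-q)^{\lambda/q}$. □

**Intermediate scales.** The transition from $\rho(q)$ to $1$ can be placed at any polynomial number of batches.

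**Corollary 3.** *Fix $q\in(0,1)$ and $0<\epsilon<\alpha<1$. There are arbitrarily large known networks of bounded degree, each with a budget, on which $O(n^\alpha)$ batches achieve value $1-\epsilon$ and $n^{\alpha-\epsilon}$ batches achieve at most $\rho(q)+\epsilon$. The constants depend on $q$ and $\epsilon$.*

*Proof.* Take a network from Theorem 2 with $n_0$ users and budget $K$. Form $\lceil n_0^{1/\alpha-1}\rceil$ disjoint copies, and multiply the budget by the number of copies. Running Algorithm 1 in all copies in parallel takes at most $K=O(n^\alpha)$ batches.

For large $n_0$ we have $n^{\alpha-\epsilon}\le n_0^{1-\epsilon}$. A strategy for the union induces a randomized strategy on each copy, with the replies in other copies serving as private randomness. If it sends $\lambda_iK$ requests to copy $i$ in expectation, the $\lambda_i$ average at most one. Theorem 2 and concavity of $G$ finish the proof. □

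## V. Conclusion

For known networks with independent replies and no retries, we have determined the worst-case price of batching at large budgets. It is the same for one batch as for $n^{1-\epsilon}$ batches, at every acceptance probability. The small losses observed in [1] therefore cannot be explained by independence and bounded degree alone.

Our degree bounds are very large, and the result makes no claim about typical social networks. Two questions remain open here. The first is whether $n^{1-\epsilon}$ can be replaced by $\Omega(n)$ on networks of bounded degree. The second is whether a comparable bound holds when retries are unlimited and all links are independent, a case that neither of our models covers.
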